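# The Best Convex Loss for Linear Classification, and How to Learn It

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear classifiers are usually trained by minimising a convex loss, and in high dimension their accuracy depends on which loss is chosen. For Gaussian features, lower bounds on the error of convex losses are known. They have been matched only for special label models, by losses built from knowledge of the model.

We determine the optimal error, with its sharp constant, for arbitrary links whose labels correlate with the signal, and for Gaussian mixtures with noisy labels. The lower bound holds simultaneously for all convex losses and rotation-invariant convex penalties, even if they are chosen after seeing the sample and the true classifier. We then give an algorithm that learns its loss and attains this error without knowing the label model, by solving polynomially many convex programs. Both results are non-asymptotic and cover dimensions from polylogarithmic to linear in the sample size. For a halfspace with labels flipped at rate $p\in(0,1/2)$, learned from $n$ examples in dimension $d=o(n)$, the best angle within reach of a convex loss is asymptotic to $\frac1{1-2p}\sqrt{\frac{\pi p}{2(1-p)}\frac dn}$.

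## 1 Introduction

The zero-one loss is hard to minimise, so classifiers are trained with convex surrogates. The classical theory says which surrogates are consistent (Bartlett et al., 2006). It does not say which one makes the best use of a finite sample.

Gaussian models allow such a comparison, because the error of each loss can be computed exactly when the dimension grows with the sample size. This leads to the following question:

> *How accurate can convex empirical risk minimisation (ERM) be, and can this accuracy be reached without knowing how labels are generated?*

Taheri et al. (2020, 2021) proved lower bounds in terms of Fisher information and constructed matching losses for the signed, logistic and probit models. Their construction needs the link, and it establishes tightness only when the function it produces is convex. Both parts of the question have remained open for general links, including a halfspace with randomly flipped labels.

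**Our first contribution** is the optimal error (Theorem 1). It is given by a one-dimensional isotonic projection subject to one linear constraint. The lower bound covers losses selected in hindsight, including those that do not decompose over examples. It shows that Fisher information bounds can have the wrong order: under label noise they give $d/n$, while the truth is $\sqrt{d/n}$.

**Our second contribution** is RankAnneal, an algorithm that attains this error by alternately fitting a classifier and refitting the loss (Theorem 2). All proofs are in the appendix.

## 2 Definitions and notations

We write $\varphi,\Phi$ for the standard normal density and distribution function, and $C$ for universal constants.

▷ **Data.** We observe $n$ i.i.d. examples $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$ distributed as
$$x=S\,w_*+\xi,\qquad \xi\sim N(0,I-w_*w_*^\top)\text{ independent of }(S,y).$$
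The unit vector $w_*$ and the law of $(S,y)$ are unknown. In the *single-index model*, $S\sim N(0,1)$ and $\Pr(y=1\mid S)=f(S)$ for a measurable link $f$, which need not be monotone. Mixtures of $N(\pm\mu w_*,I)$, with or without flipped labels, are also of this form.

Let $X$ be the matrix with rows $x_i$, and set
$$\kappa=d/n,\qquad \pi_y=\Pr(y),\qquad \beta=\mathbb E[S\,1\{y=1\}].$$
We orient $w_*$ so that $\beta\ge0$. The *error* of $w=\alpha w_*+h$, with $h\perp w_*$, is the tangent of its angle to $w_*$. That is, $\operatorname{err}(w)=\|h\|/\alpha$ if $\alpha>0$, and $\operatorname{err}(w)=\infty$ otherwise.

▷ **Convex ERM.** Consider minimising $\ell(Xw)+P(\|w\|)$. The loss $\ell:\mathbb R^n\to\mathbb R$ is convex and invariant under permutations of examples with the same label. The penalty $P$ is finite, convex and non-decreasing. This covers sums $\sum_i\ell_{y_i}(w^\top x_i)$, pairwise ranking losses and top-$k$ losses. As $\ell$ may depend on the data, it can also absorb a fitted intercept.

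**Definition 1.** A unit vector $w$ is *certified* if there are $g\in\mathbb R^n\setminus\{0\}$ and $\lambda\ge0$ such that
$$\tfrac1nX^\top g=-\lambda w,\qquad (g_i-g_j)(w^\top x_i-w^\top x_j)\ge0\ \text{ whenever }y_i=y_j.\tag{1}$$

The direction of any nonzero minimiser satisfies (1) with a subgradient $g$ of $\ell$. The second condition is the subgradient inequality for the swap of $i$ and $j$. Requiring $g\neq0$ only discards cases where loss and penalty are both at their global minima. These must be discarded, since the zero objective is minimised by $w_*$.

Conversely, given (1), we can choose convex functions $\ell_{\pm1}$ with $g_i\in\partial\ell_{y_i}(w^\top x_i)$. Then $w$ minimises $\frac1n\sum_i\ell_{y_i}(w^\top x_i)+\frac\lambda2\|w\|^2$.

▷ **Profiles and rank losses.** A *profile* is a pair $a=(a_1,a_{-1})$ of non-decreasing functions in $L^2(0,1)$, with norm $\|a\|^2=\sum_y\pi_y\int a_y^2$. The constant profile $(1,0)$ is denoted $m$.

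On a sample with label frequencies $\hat\pi_y$, let $\langle a,b\rangle=\sum_y\hat\pi_y\int a_yb_y$. For vectors $V,v$ indexed by the sample, $V^{[v]}$ is the pair of step functions that lists the entries of $V$ in each class by increasing value of $v$, on cells of equal length. The *rank loss* of $a$ is
$$R_a(v)=\langle a,v^{[v]}\rangle=\max_{g\in\mathcal G_a}g^\top v/n.$$
Here $\mathcal G_a$ consists of all assignments of the cell averages of each $a_y$ to the examples of class $y$. Thus $R_a$ is convex, positively homogeneous and has the required invariance.

## 3 Related work

▷ **Optimal losses for classification.** Kinouchi and Caticha (1996) used statistical mechanics to find a loss that reaches the Bayes error of the noiseless perceptron. Taheri et al. (2020, 2021) treat fixed margin losses, without and with a ridge penalty, as $d/n$ tends to a constant. Aubin et al. (2020) derive a loss and a penalty from the Bayes-optimal equations of Barbier et al. (2019). These constructions use the true label model and need not be convex.

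▷ **Optimal losses for regression.** Bean et al. (2013) find the best loss in the proportional regime for known log-concave noise. Bellec and Koriyama (2025) tune the scale of a given loss from data. In fixed dimension, Feng et al. (2024) learn the best convex loss by projecting the score of the noise onto monotone functions. Celentano and Montanari (2022) prove barriers for convex penalties, and Compton and Schramm (2026) prove one for exact recovery with a convex loss chosen independently of the sample. Our formula shares the monotone projection with Feng et al. In classification, that projection alone gives the wrong answer (Section 6).

▷ **Tools.** Rank losses go back to Jaeckel (1972) and include the $\nu$-SVM (Schölkopf et al., 2000). We use Gordon's (1985) inequality as do Thrampoulidis et al. (2015), but we include the loss in the index set. Our inequality (5) is related to the outer bounds for projection pursuit of Montanari and Zhou (2022). Alternating linear and isotonic fits is the technique of Kalai and Sastry (2009), which Nock and Menon (2020) and Feng et al. (2024) use to update a loss. Regressing on injected noise is denoising score matching (Vincent, 2011).

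## 4 Learning the best convex loss

We first identify the optimal error and then show how to reach it.

▷ **The optimal error.** Let $Z\sim N(0,1)$ be independent of $(S,y)$. Up to scale, a classifier with error $s>0$ outputs $W_s=S+sZ$ on a test point. Let $U_s$ be the conditional distribution function of $W_s$ given $y$, evaluated at $W_s$. Define
$$A_a(s)=\mathbb E[a_y(U_s)S],\qquad B_a(s)=\mathbb E[a_y(U_s)Z],\qquad D_a(s)=B_a(s)-sA_a(s),$$
and
$$c(s)=\max\{D_a(s):\|a\|\le1,\ A_a(s)\le0\},\qquad r_*(\kappa)=\inf\{s>0:c(s)^2\ge\kappa\}.\tag{2}$$
Monotonicity of $a$ reflects convexity of the loss. The constraint $A_a\le0$ reflects $\lambda\ge0$.

Let $\Pi_s$ be the $L^2$ projection onto functions of $(y,W_s)$ that are non-decreasing in $W_s$. If $\beta>0$, then $-m$ is strictly feasible, and Lagrange duality gives
$$c(s)=\min_{\mu\ge s}\|\Pi_s(Z-\mu S)\|_{L^2}.$$

One parameter $L$ controls accuracy, confidence and regularity. Let $C_0$ be a sufficiently large universal constant, and write $\eta=1/L$.

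**Assumption H.** $L\ge\max(C_0,\log n)$ and $L^{C_0}\le d\le Ln$. Moreover $\mathbb Ee^{S^2/L}\le2$, $\beta\ge1/L$, and each $\pi_y$ is zero or at least $1/L$.

**Theorem 1.** *Under H, with probability at least $1-e^{-L}$,*
$$(1-\eta)\,r_*((1-\eta)\kappa)\ \le\ \inf_{w\text{ certified}}\operatorname{err}(w)\ \le\ (1+\eta)\,r_*((1+\eta)\kappa).$$

(Proof in Appendix B.) To restrict attention to margin losses $\sum_i\ell(y_iw^\top x_i)$, apply the theorem to the one-class sample $(y_ix_i,1)$.

▷ **The algorithm.** Given a profile $a$, the routine $\operatorname{Fit}(a)$ minimises $R_a(Xw)+\|w\|^2/2$ on the training set. If the minimiser is zero, it instead minimises $R_a(Xw)$ under the linear constraint $R_m(Xw)=1$. It returns the solution scaled to unit norm.

> **Algorithm 1: RankAnneal**
>
> **Input:** the sample and $L$.
>
> Let $\gamma=L^{-10}$, $J=\lceil2L/\gamma\rceil$ and $s_j=L^2(1-\gamma)^j$. Set aside $2J+1$ blocks of $\lfloor\eta n/(8J+4)\rfloor$ examples. The rest is the training set. Initialise the pool $\mathcal P=\{-m\}$.
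>
> **For** $j=0,1,\dots,J$:
>
> [Step 1] Compute $\operatorname{Fit}(a)$ for every $a\in\mathcal P$.
>
> [Step 2] Let $\bar a=\sum_{a\in\mathcal P}(a-L^4m)$. On a fresh block $X'$, let $w_j$ minimise $R_{\bar a}(X'w)$ among the vectors of Step 1. If $j=J$, **output** $w_J$.
>
> [Step 3] Take another fresh block $X'$ and let $\rho=(1+5\gamma)s_j$. For each multiple $\hat r$ of $\gamma^2s_j$ in $[0,(1+3\gamma)s_j]$, draw a standard Gaussian vector $\zeta$ and set
> $$\sigma=\sqrt{\rho^2-\hat r^2},\quad v=\sqrt{1+\hat r^2}\,X'w_j+\sigma\zeta,\quad \hat Z=\frac\rho\sigma\zeta,\quad\hat S=v-\rho\hat Z.$$
> With $\hat A_a=\langle a,\hat S^{[v]}\rangle$ and $\hat B_a=\langle a,\hat Z^{[v]}\rangle$, add to $\mathcal P$ a profile solving the following program, if it is feasible:
> $$\max_a\ \hat B_a-s_{j+1}\hat A_a\quad\text{s.t.}\quad\langle a,a\rangle\le1,\quad\hat A_a\le-L^{-4}.$$

Step 3 guesses the current error and solves an empirical version of (2) at a slightly smaller error. Averaging over cells shows that it suffices to search over step functions. A rank loss is a linear function plus a nonnegative combination of top-$k$ sums. The algorithm therefore solves $L^{O(1)}$ linear, quadratic or second-order cone programs of polynomial size. We assume that they are solved exactly.

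**Theorem 2.** *Under H, with probability at least $1-e^{-L}$,*
$$\operatorname{err}(w_J)\le(1+\eta)\,r_*((1+\eta)\kappa)+e^{-L}.$$

(Proof in Appendix C.) In the proportional regime, the slack in $\kappa$ disappears.

**Corollary 1.** *Fix a law with $\beta>0$ under which $S$ is sub-Gaussian and is not constant given either label. Let $d/n\to\kappa\in(0,\infty)$ and $L=\log n$. Then both the least error of a certified vector and the error of RankAnneal converge in probability to $r_*(\kappa)$.*

(Proof in Appendix D.)

## 5 Discussion

If both monotonicity and the constraint $A_a\le0$ are removed from (2), we obtain
$$\bar c(s)=\|\mathbb E[Z-sS\mid y,W_s]\|_{L^2}\ge c(s).$$
In the single-index model this is a rescaled Fisher information, and $\bar c(s)^2=\kappa$ is the fixed-point equation of Bayes-optimal estimation under a Gaussian prior (Barbier et al., 2019). We can say exactly when convexity leaves this equation unchanged.

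**Proposition 1.** *In the single-index model with $\beta>0$, let $q_y(w)=\Pr(y\mid W_s=w)$. Then $c(s)=\bar c(s)$ if and only if $q_1$ and $q_{-1}$ are log-concave. This holds for all $s>0$ if and only if $f$ and $1-f$ agree almost everywhere with log-concave functions.*

(Proof in Appendix E.) The signed, logistic and probit links all satisfy this condition.

Our results have several limits. Features must be isotropic Gaussian off the signal direction, and penalties must be rotation-invariant. Links with $\beta=0$ are excluded. The attaining losses are rank losses, and the equivalent separable loss of Section 2 depends on the sample. We have not optimised $C_0$ or the parameters of the algorithm.

## 6 Example: label noise

**Proposition 2.** *Let $S\sim N(0,1)$, and let $y$ be $\operatorname{sign}(S)$ flipped independently with probability $p<1/2$. As $\kappa\to0$,*
$$r_*(\kappa)\sim\frac{\kappa}{2\varphi(0)\int\varphi^2/\Phi}\quad\text{if }p=0,\qquad r_*(\kappa)\sim\frac1{1-2p}\sqrt{\frac{\pi p\,\kappa}{2(1-p)}}\quad\text{if }p>0.$$

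(Proof in Appendix F.) By Theorems 1 and 2, these are the sharp optimal errors whenever $(\log n)^{C_0}\le d=o(n)$. We make three observations.

First, for $p=0$ the misclassification rate is about $0.442\,d/n$, the Bayes constant of Opper and Haussler (1991). RankAnneal attains it without being told that the labels are clean.

Second, for $p>0$ the Fisher equation still gives an error of order $d/n$. Zero-one ERM achieves this order up to a logarithm (Massart and Nédélec, 2006). No convex loss does, even in hindsight.

Third, the proof shows that the optimum is approached by a leaky hinge loss with slope ratio $p/(1-p)$, of the kind used by Diakonikolas et al. (2019). It also shows that omitting the constraint $A_a\le0$ would give a strictly smaller, unattainable constant.

## 7 Conclusion

In these Gaussian models, one constrained isotonic projection determines the best accuracy of convex ERM. Learning the loss reaches this accuracy, and choosing the loss in hindsight cannot improve on it. It would be interesting to obtain similar results for structured penalties and for multiclass prediction.

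# Appendix

The symbol $\delta$ denotes a quantity $L^{O(1)}/\sqrt n$ that may increase from line to line. Its exponent is universal and independent of $C_0$. Since $d\ge L^{C_0}$ and $n\ge d/L$, taking $C_0$ large ensures $\delta\le L^{-100}\min(1,\sqrt\kappa)$ at every use. On a sample, $S$ and $Z$ also denote the vectors $(S_i)$ and $(Z_i)$.

## A Factsheet

▷ **Gaussian comparison.** Let the matrix $G$ and the vectors $Z,Z'$ have independent standard Gaussian entries. Take finitely many triples $(g_{ij},h_{ij},\tau_{ij})$ such that, for each $i$, one of $g_{ij},h_{ij}$ does not depend on $j$. Then
$$\Pr(\exists i\,\forall j:\ g_{ij}^\top Gh_{ij}<\tau_{ij})\le2\Pr(\exists i\,\forall j:\ \|h_{ij}\|g_{ij}^\top Z+\|g_{ij}\|h_{ij}^\top Z'<\tau_{ij}).$$
This is Gordon's (1985) comparison theorem applied to $g^\top Gh+z\|g\|\|h\|$, with $z$ an independent standard Gaussian, followed by restriction to $z\le0$. The covariances of the two processes differ by $(\|g\|\|g'\|-g^\top g')(\|h\|\|h'\|-h^\top h')$, which is nonnegative and vanishes for equal $i$.

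▷ **Relative deviations** (Boucheron et al., 2005, Theorem 5.1). Let $P_k$ be the empirical law of $k\le e^L$ i.i.d. points from $P$. For a class of sets of universally bounded VC dimension, with probability at least $1-e^{-10L}$ every set $E$ in the class satisfies
$$|P_k(E)-P(E)|\le C\big(\sqrt{LP(E)/k}+L/k\big).$$

▷ **Elementary bounds.** Under H, $|A_a|\le\sqrt L\|a\|$ and $|B_a|\le\|a\|$. Also $A_m=\beta$, $B_m=0$ and $\|m\|\le1$. Hence $c(s)\ge s/L$ and $r_*((1+\eta)\kappa)<L^2$. The maximum in (2) is attained by weak compactness.

Let $Q_{y,s}$ be the quantile function of $W_s$ given $y$. By Fubini's theorem,
$$B_a(s)=\sum_y\pi_y\int H_{y,s}\,da_y\ge0,\qquad H_{y,s}(u):=\mathbb E[Z1\{U_s>u\}\mid y]=\mathbb E\Big[\varphi\Big(\frac{Q_{y,s}(u)-S}s\Big)\Bigm|y\Big].\tag{3}$$

▷ **Monotonicity.** Let $F_a(s)=A_a(s)+sB_a(s)=\mathbb E[a_y(U_s)W_s]$, extended continuously to $s=0$. The rearrangement inequality gives $F_a(s)\ge A_a(s')+sB_a(s')$ for all $s,s'>0$. So $F_a$ is convex with subgradient $B_a$, and for $s<s'$,
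$$0\le s\,(B_a(s')-B_a(s))\le A_a(s)-A_a(s')\le s'(B_a(s')-B_a(s)).\tag{4}$$
If $A_a(s)\le0$, it follows that $A_a(s')\le0$ and $D_a(s')\ge D_a(s)$. In particular, $c$ is non-decreasing.

## B Proof of Theorem 1

### B.1 Helper results about sorted samples

Let $\bar u=\min(u,1-u)$ and $\omega(u)=\min(\bar u^{1/2},n^{1/4}\bar u^{3/4})$.

**Lemma 1.** *Every non-decreasing $\psi\in L^2(0,1)$ satisfies $\int\omega\,d\psi\le C\sqrt L\|\psi\|_2$. If $z\in L^2(0,1)$ satisfies $|\int_0^uz|\le\varepsilon\omega(u)$ and $|\int_{1-u}^1z|\le\varepsilon\omega(u)$ for all $u\le1/2$, then $|\int\psi z|\le C\varepsilon\sqrt L\|\psi\|_2$.*

*Proof.* We have $\int\omega\,d\psi=-\int\psi\omega'$ and $\|\omega'\|_2^2\le C\log n$. For the second claim, Fubini's theorem on each half of $(0,1)$ gives $|\int(\psi-\psi(\frac12))z|\le\varepsilon\int\omega\,d\psi$. Finally, $|\psi(\frac12)|\le\sqrt2\|\psi\|_2$ and $|\int z|\le2\varepsilon$. ∎

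Write $V^{[s]}$ for $V^{[S+sZ]}$.

**Lemma 2.** *Take between $n/L^{O(1)}$ and $n$ i.i.d. copies of $(S,Z,y)$. With probability at least $1-e^{-9L}$, we have $|S_i|,|Z_i|\le4L$ for all $i$ and, for all $s>0$ and all profiles $a$,*
$$|\langle a,a\rangle^{1/2}-\|a\||+|\langle a,S^{[s]}\rangle-A_a(s)|+|\langle a,Z^{[s]}\rangle-B_a(s)|\le\delta\|a\|.$$
*If $s$ is fixed and $\zeta$ is an independent standard Gaussian vector, then with the same probability $|\langle a,\zeta^{[s]}\rangle|\le\delta\|a\|$ for all $a$.*

*Proof.* A union bound controls the entries. Hoeffding's inequality gives $|\hat\pi_y-\pi_y|\le\delta$, which handles the norms and the class weights.

Condition on the labels, and fix a class $y$ and $V\in\{S,Z\}$. Note that $\mathbb E[e^{V^2/L}\mid y]\le2L$. It suffices to verify the hypothesis of Lemma 1, with $\varepsilon=\delta$, for
$$z(u)=V^{[s]}_y(u)-\mathbb E[V\mid y,U_s=u].$$
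We bound $\int_0^uz$. The other end is symmetric.

Suppose $u\ge1/n$. The event $E=\{U_s\le u\}$ is a half-plane in $(S,Z)$ of probability $u$. Apply relative deviations to intersections of two half-planes. Uniformly in $s,u,v$, the empirical frequencies of $E$, $E\cap\{V>v\}$ and $E\cap\{V<-v\}$ are within $\delta\sqrt u$ of their probabilities. Integrate over $v\in[0,4L]$. The population tail beyond $4L$ contributes at most $1/n$, so the empirical mean of $V1_E$ is within $\delta\sqrt u$ of its expectation. The examples in $E$ form an initial segment of the sorted class, of mass within $\delta\sqrt u$ of $u$. Replacing this segment by $(0,u)$ costs at most $4L\delta\sqrt u$.

Suppose $u<1/n$. The empirical part of $\int_0^uz$ is at most $4Lu$ in absolute value. By Jensen's inequality, the population part is at most $u\sqrt{L\log(2L/u)}$. Both are at most $\delta\omega(u)$.

For the last claim, the entries of $\zeta^{[s]}$ are i.i.d. standard Gaussians. With the stated probability, the sums of the first $k$ and of the last $k$ entries in each class are at most $C\sqrt{Lk}$ in absolute value, for every $k$. Lemma 1 applies again. ∎

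Now hold $(S_i,y_i)_{i\le n}$ fixed and average over $Z$ only:
$$\bar A_a(s)=\mathbb E_Z\langle a,S^{[s]}\rangle,\qquad\bar B_a(s)=\mathbb E_Z\langle a,Z^{[s]}\rangle.$$

**Lemma 3.** *If $g\in\operatorname{conv}\mathcal G_a$ and $b=g^{[g]}$, then $\|b\|\le\|a\|$ and $\bar A_b(s)\le\bar A_a(s)$.*

*Proof.* The first claim is Jensen's inequality. The second follows from the rearrangement inequality once we show that $\mathbb E_ZS^{[s]}$ is non-decreasing in each class.

Condition on the sorted values $v_1<\dots<v_k$ of $S+sZ$ in a class. The sorting permutation $\theta$ has probability proportional to $\exp(\sum_iv_iS_{\theta(i)}/s^2)$. Fix $i<j$ and pair the permutations that differ by exchanging positions $i$ and $j$. In each pair, the one that puts the larger value of $S$ at position $j$ is at least as likely as the other. Thus $\mathbb ES_{\theta(i)}\le\mathbb ES_{\theta(j)}$. ∎

### B.2 Two inequalities that hold for all losses

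Identify $w_*^\perp$ with $\mathbb R^{d-1}$. Then $X(\alpha w_*+h)=\alpha S+Gh$, where $G$ is a standard Gaussian matrix independent of $(S,y)$.

**Lemma 4.** *With probability at least $1-e^{-3L}$, the following hold for all profiles $a$, all $s>0$, and all $\alpha\in\mathbb R$, $h\in\mathbb R^{d-1}$, $g\in\mathbb R^n$. First, $|\bar A_a(s)-A_a(s)|+|\bar B_a(s)-B_a(s)|\le\delta\|a\|$. Second, with $b=g^{[g]}$,*
$$R_a(\alpha S+Gh)\ge\alpha\bar A_a(s)+\|h\|\big(\bar B_a(s)-\sqrt\kappa\|a\|\big)-\delta(|\alpha|s+\|h\|)\|a\|,\tag{5}$$
$$\tfrac1n\big(g^\top S-s\|G^\top g\|\big)\le\bar A_b(s)+s\big(\bar B_b(s)-\sqrt\kappa\|b\|\big)+\delta s\|b\|.\tag{6}$$

*Proof.* Let $\mathcal E$ be the first event of Lemma 2. By Markov's inequality, $\Pr_Z(\mathcal E^c)\le e^{-5L}$ outside a set of $(S,y)$ of probability $e^{-4L}$. Fix $(S,y)$ outside this set. The first claim follows by averaging over $Z$, using Cauchy–Schwarz on $\mathcal E^c$.

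The function $s\mapsto R_a(S+sZ)=\langle a,S^{[s]}\rangle+s\langle a,Z^{[s]}\rangle$ is convex with subgradient $\langle a,Z^{[s]}\rangle$. Hence
$$\langle a,S^{[s]}\rangle=R_a(S)+\int_0^s\langle a,Z^{[u]}-Z^{[s]}\rangle\,du.$$
Subtracting expectations over $Z$ shows that, on $\mathcal E$,
$$|\langle a,S^{[s]}\rangle-\bar A_a(s)|\le\delta s\|a\|,\qquad|\langle a,Z^{[s]}\rangle-\bar B_a(s)|\le\delta\|a\|.\tag{7}$$
Also, a standard Gaussian $Z'\in\mathbb R^{d-1}$ satisfies $|\|Z'\|/\sqrt n-\sqrt\kappa|\le\delta$ with probability at least $1-e^{-9L}$.

For (5), apply Gaussian comparison with $i=(a,s,\alpha,h)$ and with $j$ ranging over $g\in\mathcal G_a$. In the comparison process, choose the $g$ that is ordered like $S+sZ$. Then
$$\tfrac1n\big(\alpha g^\top S+\|h\|g^\top Z+\|g\|h^\top Z'\big)\ge\alpha\langle a,S^{[s]}\rangle+\|h\|\langle a,Z^{[s]}\rangle-(\sqrt\kappa+\delta)\|h\|\|a\|.$$
By (7), this is at least the right side of (5).

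For (6), take $i=(g,s)$ and let $j$ range over $h\in s\mathcal N$, where $\mathcal N$ is a finite $1/n$-net of the unit sphere. It suffices to find $h$ for which $(g^\top S-g^\top Gh)/n$ is at most the right side of (6). In the comparison process, choosing $h$ closest in direction to $Z'$ gives
$$\tfrac1n\big(g^\top(S-sZ)-\|g\|h^\top Z'\big)\le R_b(S-sZ)-s(\sqrt\kappa-\delta)\|b\|.$$
Now apply (7) to $-Z$.

The resulting failure probabilities, at most $2(e^{-5L}+e^{-9L})$ each, do not depend on the finite set of indices $i$. They therefore hold for a countable dense set of indices, and by continuity for all indices. ∎

From now on we work on this event. Let $w=\alpha w_*+h$ be a unit vector satisfying (1), possibly with $g=0$. Put $t=\|h\|$ and $b=g^{[g]}$. By (1),
$$g^\top S/n=-\lambda\alpha,\qquad\|G^\top g\|/n=\lambda t,\qquad R_b(Xw)=g^\top Xw/n=-\lambda(\alpha^2+t^2).$$
Set $u=\bar A_b(s)+\lambda\alpha$ and $v=\bar B_b(s)-\sqrt\kappa\|b\|+\lambda t$. Then (5) and (6) become
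$$\alpha u+tv\le\delta(|\alpha|s+t)\|b\|,\qquad u+sv\ge-\delta s\|b\|.\tag{8}$$

### B.3 The lower bound

Suppose a certified $w$ has error below $(1-\eta)r_*((1-\eta)\kappa)$. Choose $s<r_*((1-\eta)\kappa)$ with $t<(1-\eta)\alpha s$. Note that $s\le L^2$. Scale $(g,\lambda)$ so that $\|b\|=1$.

Eliminating $u$, and then $v$, from (8) gives
$$(\alpha s-t)v\ge-\delta(2\alpha s+t),\qquad(\alpha s-t)u\le\delta s(\alpha s+2t).$$
Since $\alpha s-t\ge\eta\alpha s$, we get $v\ge-\delta$ and $u\le\delta$. Therefore $A_b(s)\le\delta$ and
$$D_b(s)\ge\sqrt\kappa+v-su+\lambda(\alpha s-t)-\delta\ge\sqrt\kappa-\delta.$$
Subtracting $(\delta/\beta)m$ from $b$ makes $A_b(s)$ nonpositive, does not decrease $D_b(s)$, and adds at most $L\delta$ to the norm. Hence
$$c(s)\ge\frac{\sqrt\kappa-\delta}{1+\delta}\ge\sqrt{(1-\eta)\kappa},$$
which contradicts the choice of $s$.

### B.4 The upper bound

Call a profile $a$ *good at $s$* if
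$$\|a\|\le1+L^{-2},\qquad A_a(s)\le-L^{-5},\qquad D_a(s)\ge(1+2L^{-2})\sqrt\kappa.$$

**Lemma 5.** *On the event of Lemma 4, if $a$ is good at some $s\le L^2$, then $w=\operatorname{Fit}(a)$ is certified and $\operatorname{err}(w)\le(1+\gamma)s$.*

*Proof.* If the first program has a nonzero solution, put $\tau=0$. Otherwise $R_a(X\cdot)\ge0$ by homogeneity, and the second program, which is almost surely feasible, attains a minimum $\tau\ge0$. Let $a'=a-\tau m$. In both cases the optimality conditions give (1) for a subgradient $g\in\operatorname{conv}\mathcal G_{a'}$, with $R_{a'}(Xw)=-\lambda$. In the second case $\lambda=0$.

By Lemma 3, $\|b\|\le2(1+\tau)$ and
$$\bar A_b(s)\le\bar A_{a'}(s)\le-(L^{-5}-\delta)(1+\tau)<0.\tag{9}$$
Thus $g\ne0$, and $w$ is certified.

Suppose $t>(1+\gamma)\alpha s$, which includes the case $\alpha\le0$. From (8),
$$(t-\alpha s)u\ge-\delta s(|\alpha|s+2t)\|b\|.$$
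As $|\alpha|s+2t\le6(t-\alpha s)/\gamma$, we obtain $u\ge-\delta s(1+\tau)$. With (9), this gives $\lambda\alpha=u-\bar A_b(s)>0$. So $\lambda>0$, $\alpha>0$ and $a'=a$.

Define $u',v'$ like $u,v$, with $a$ in place of $b$. By (9), $u'\ge u\ge-\delta s$. Applying (5) to $a$ gives $\alpha u'+tv'\le\delta(\alpha s+t)$. Since $\alpha s<t$, it follows that $v'\le\delta$. Consequently,
$$D_a(s)\le\sqrt\kappa\|a\|+v'-su'-\lambda(t-\alpha s)+\delta\le(1+L^{-2})\sqrt\kappa+\delta.$$
This contradicts goodness. ∎

For $s\le L^2$, let $a^*$ attain $c(s)$, and put $a^\circ=a^*-L^{-2}m$. Then
$$\|a^\circ\|\le1+L^{-2},\qquad A_{a^\circ}(s)\le-L^{-3},\qquad D_{a^\circ}(s)\ge c(s).\tag{10}$$
If $s>r_*((1+\eta)\kappa)$, then $a^\circ$ is good at $s$. Apply Lemma 5 and let $s$ decrease to $r_*((1+\eta)\kappa)$. This proves Theorem 1. ∎

## C Proof of Theorem 2

The training set has size $n'\ge(1-\eta/4)n$. We apply Lemmas 4 and 5 to it, and define goodness with $\kappa'=d/n'$. These lemmas hold for all profiles at once, so they cover the learned ones. Let $r_+=r_*((1+\eta)\kappa)$. For $s>r_+$,
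$$c(s)\ge\sqrt{(1+\eta)(1-\eta/4)\kappa'}\ge(1+\eta/4)\sqrt{\kappa'}.\tag{11}$$

On a fresh block, a previously computed unit vector $w=\alpha w_*+h$ has outputs $\alpha S+\|h\|Z$, with $Z$ standard Gaussian and independent of $(S,y)$. We invoke Lemma 2 conditionally on the past, $L^{O(1)}$ times in total. With probability at least $1-e^{-L}$, all these events and that of Lemma 4 hold. On them, every $a\in\mathcal P$ has $\|a\|\le1+\delta$.

### C.1 Helper results

The first lemma lets us use a profile at a slightly smaller error than the one at which it was learned.

**Lemma 6.** *If $s\le s'\le(1+\varepsilon)s$ with $\varepsilon\le1$, then $B_a(s')-B_a(s)\le21\varepsilon LB_a(s')+\delta\|a\|$.*

*Proof.* Fix $y$ and $u$, and drop them from the notation of (3). Let $T=(Q_s-S)/s$, and let $\tilde{\mathbb E}$ be the conditional expectation given $y$, reweighted by $\varphi(T)/H_s$. Differentiating $\mathbb E[\Phi(T)\mid y]=u$ gives $\partial_sQ_s=\tilde{\mathbb E}T$. Differentiating $H_s$ and using Jensen's inequality then gives
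$$\frac{d\log H_s}{d\log s}=\widetilde{\operatorname{Var}}(T)\le2\log\tilde{\mathbb E}e^{T^2/2}\le2\log\frac1{H_s}.\tag{12}$$
So $s^2\log(1/H_s)$ is non-decreasing, and $H_s\ge H_{s'}^{1+3\varepsilon}$.

If $H_{s'}\ge e^{-7L}$, this yields $H_{s'}-H_s\le21\varepsilon LH_{s'}$. Otherwise we use Hölder's bound $H_{s'}\le C\bar u^{7/8}$ to get
$$H_{s'}-H_s\le e^{-L}H_{s'}^{6/7}\le C\omega(u)/n.$$
Integrate against $da_y$, using (3) and Lemma 1. ∎

**Lemma 7.** *If $\mathcal P$ contains a profile that is good at $s\le L^2$, then Step 2 selects a vector of error at most $(1+3\gamma)s$.*

*Proof.* Each summand $a-L^4m$ of $\bar a$ has $A\le0$, and hence $D\ge0$, at every level. Its $D$ is also at least $D_a$. By monotonicity, $D_{\bar a}\ge\sqrt{\kappa'}$ on $[s,\infty)$. Moreover $\|\bar a\|\le L^{O(1)}$.

Let $\Psi(r)=F_{\bar a}(r)/\sqrt{1+r^2}$ and $t(r)=r/\sqrt{1+r^2}$. Then $\Psi'=D_{\bar a}\,t'$ almost everywhere. On the block, let $\Delta=R_{\bar a}(S)-F_{\bar a}(0)$. This is the same for all candidates, and $|\Delta|\le\delta$ by Lemma 2. For a candidate $w$ of finite error $r$,
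$$R_{\bar a}(X'w)=\frac1{\sqrt{1+r^2}}\Big(R_{\bar a}(S)+\int_0^r\langle\bar a,Z^{[u]}\rangle\,du\Big).$$
Lemma 2 and the inequality $1-(1+r^2)^{-1/2}\le t(r)$ now give
$$|R_{\bar a}(X'w)-\Psi(r)-\Delta|\le\delta\,t(r).\tag{13}$$

By Lemma 5, some candidate has error $r_0\le r_1:=(1+\gamma)s$. If $(1+\gamma)r_1\le r<\infty$, then
$$\Psi(r)-\Psi(r_0)\ge\sqrt{\kappa'}\,(t(r)-t(r_1))\ge\frac{\gamma\sqrt{\kappa'}}{CL^4}\,t(r),$$
because $d\log t/d\log r=1/(1+r^2)$ and $r_1\le2L^2$. This exceeds the sum of the two errors in (13), so a candidate of error $r$ is not selected.

Finally, a candidate with $\alpha\le0$ has loss at least
$$\alpha\langle\bar a,S^{[1]}\rangle+\|h\|\langle\bar a,Z^{[1]}\rangle\ge-\delta.$$
Each summand of $\bar a$ has $F(r_0)\le2\sqrt L+4L^2-L^3$, so $\Psi(r_0)\le-1$. Such a candidate is not selected either. ∎

**Lemma 8.** *If $\operatorname{err}(w_j)\le(1+3\gamma)s_j$ and $s_{j+1}>r_+$, then Step 3 adds a profile that is good at $s_{j+1}$.*

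*Proof.* Let $r=\operatorname{err}(w_j)$, and consider a guess with $|\hat r-r|\le\gamma^2s_j$. Put
$$k=\sqrt{(1+\hat r^2)/(1+r^2)},\qquad s=\sqrt{r^2+\sigma^2/k^2}.$$
Both $|k-1|$ and $|s/\rho-1|$ are at most $C\gamma^2L^2\le\gamma$. We can write
$$v=k(S+sZ),\qquad\zeta=\frac{\sigma}{ks}Z+\zeta^\perp,$$
where $Z$ is standard Gaussian, $\zeta^\perp$ has i.i.d. centred Gaussian entries of variance at most one, and $Z$, $\zeta^\perp$, $(S,y)$ are independent. Since $\rho/\sigma\le\gamma^{-1/2}$, Lemma 2 gives, for $\|a\|\le2$,
$$\Big|\hat B_a-\frac\rho{ks}B_a(s)\Big|\le\delta,\qquad|\hat A_a+\rho\hat B_a-kF_a(s)|\le\delta.$$
In particular, $|\hat A_a-A_a(s)|\le C\gamma L^2$.

Let $s'=s_{j+1}$, so that $s'\le s\le(1+8\gamma)s'$. Lemma 6 and (4) transfer these estimates to $s'$:
$$|\hat B_a-B_a(s')|\le L^{-8}B_a(s')+\delta,\qquad|\hat A_a-A_a(s')|\le L^{-6}.$$
If $A_a(s')\le0$, then $B_a(s')\le D_a(s')\le2c(s')$. Also $s'\le Lc(s')$, and $\sqrt{\kappa'}\le c(s')$ by (11). For such $a$, the objective of Step 3 is therefore within $3L^{-5}c(s')$ of $D_a(s')$.

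Take $a^\circ$ from (10) at level $s'$. The profile $a^\circ/(1+2L^{-2})$ is feasible in Step 3, with objective at least $(1-3L^{-2})c(s')$. So the solution $a$ satisfies $\|a\|\le1+\delta$ and $A_a(s')\le-L^{-4}+L^{-6}\le-L^{-5}$. By (11), it also satisfies
$$D_a(s')\ge(1-4L^{-2})c(s')\ge(1+2L^{-2})\sqrt{\kappa'}.$$
Thus $a$ is good at $s'$. ∎

### C.2 End of the proof

The profile $-m$ is good at $s_0=L^2>r_+$. Let $j_*$ be the last index $j\le J$ with $s_j>r_+$. By induction using Lemmas 7 and 8, the pool contains a profile good at $s_{j_*}$ from round $j_*$ onwards. Lemma 7 in the final round gives $\operatorname{err}(w_J)\le(1+3\gamma)s_{j_*}$. Either $s_{j_*}\le r_+/(1-\gamma)$, or $j_*=J$ and $s_J\le L^2e^{-2L}$. The theorem follows in both cases. ∎

## D Proof of Corollary 1

Assumption H holds for large $n$. It remains to show that $r_*$ is continuous, which is the case if $c$ is strictly increasing.

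Let $s<s'$, and let $a$ attain $c(s)>0$. If $A_a(s)<0$, then (4) gives $D_a(s')>D_a(s)$. If $A_a(s)=0$, then $B_a(s)>0$, so some $a_y$ with $\pi_y>0$ is not constant. The variance in (12) is positive because $S$ is not constant given $y$. By (3), $B_a(s')>B_a(s)$, and again $D_a(s')>D_a(s)$. Since $a$ is feasible at $s'$, we get $c(s')>c(s)$. ∎

## E Proof of Proposition 1

Here $V=Z-sS$ and $W_s$ are independent $N(0,1+s^2)$ variables, and $S=(W_s-sV)/(1+s^2)$. Gaussian integration by parts gives
$$M:=\mathbb E[V\mid y,W_s]=-s(1+s^2)\,(\log q_y)'(W_s).\tag{14}$$
The value $c(s)$ is the norm of the projection of $M$ onto the closed convex cone $\{a_y(U_s):A_a(s)\le0\}$. It equals $\bar c(s)=\|M\|_{L^2}$ exactly when $M$ lies in this cone. We always have $\mathbb E[MS]=-s\bar c(s)^2/(1+s^2)\le0$. So the condition is that $M$ be non-decreasing in $W_s$, which by (14) is log-concavity of both $q_y$.

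Gaussian smoothing preserves log-concavity, by Prékopa's theorem. Conversely, $q_1\to f$ and $q_{-1}\to1-f$ almost everywhere as $s\to0$, and a pointwise lower limit of log-concave functions is log-concave. ∎

## F Proof of Proposition 2

We have $q_1(w)=p+(1-2p)\Phi\big(w/(s\sqrt{1+s^2})\big)$. By (14) and dominated convergence, as $s\to0$,
$$\bar c(s)^2\sim2s\,\varphi(0)(1-2p)^2\int\frac{\varphi^2}{p+(1-2p)\Phi}.$$
For $p=0$, Proposition 1 gives $c=\bar c$, which proves the first claim.

Let $p>0$. Write $a_y(U_s)=\psi_y(W_s)$ with $\psi_y$ non-decreasing. Substituting $q_y$ in (14) gives
$$D_a(s)=s(1-2p)\varphi(0)\,\mathbb E[\psi_{-1}(sZ)-\psi_1(sZ)].\tag{15}$$
It suffices to show that $c(s)/s\to2(1-2p)\varphi(0)\sqrt{(1-p)/p}$. The margin $T=yS$ is independent of $y$. It is negative with probability $p$, and $|T|$ is independent of its sign.

*Lower limit.* Fix $\varepsilon>0$. Let $\chi(t)=1$ for $t<\varepsilon$ and $\chi(t)=p/(1-p)$ otherwise, and take $\psi_y(w)=-y\chi(yw)$. This is the derivative of a leaky hinge loss. As $s\to0$,
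$$A_a(s)\to-\mathbb E[\chi(T)T]<0,\qquad\|a\|^2\to\frac p{1-p}+O(\varepsilon),$$
and the expectation in (15) tends to $2$. Normalise $a$ and let $\varepsilon\to0$. Without the constraint $A_a\le0$, we could instead take $\chi=1\{t<\varepsilon\}$, whose squared norm is only $p+O(\varepsilon)$.

*Upper limit.* Take maximisers $\psi^{(s)}$ along any sequence $s\to0$. Since $q_y\ge p$, they are bounded in $L^2$ of the law of $W_s$. Being monotone, they are locally uniformly bounded, so by Helly's theorem a subsequence converges pointwise to some monotone $\psi$.

Then $\psi^{(s)}_y(W_s)\to\psi_y(S)$ almost surely and weakly in $L^2$. Hence $\mathbb E\psi_y(S)^2\le1$ and $\mathbb E[\psi_y(S)S]\le0$. The function $\chi(t)=(\psi_{-1}(-t)-\psi_1(t))/2$ is therefore non-increasing, with $\mathbb E\chi(T)^2\le1$ and $\mathbb E[\chi(T)T]\ge0$.

For each $\varepsilon>0$, the contribution of $|sZ|>\varepsilon$ to the expectation in (15) vanishes by Cauchy–Schwarz. By monotonicity, the upper limit of that expectation is at most $2x$, where $x=\chi(0-)$. We may assume $x>0$.

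Let $z=\mathbb E[\chi(T)\mid T>0]$. Since $\chi\ge x$ on $(-\infty,0)$, Chebyshev's association inequality on $T>0$ gives
$$0\le\mathbb E[\chi(T)T]\le\big((1-p)z-px\big)\,\mathbb E|T|.$$
Thus $z\ge px/(1-p)$, and
$$1\ge px^2+(1-p)z^2\ge\frac{p\,x^2}{1-p}.$$
So $x\le\sqrt{(1-p)/p}$, as required. ∎
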